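# Sharp Convergence Rates of Adaptive Cubic Regularization under KŁ Property

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Wang and Liang showed that cubic regularization with a fixed regularization parameter reduces the function value gap at the rate $O(k^{-2/(1-3\theta)})$ under the Kurdyka–Łojasiewicz (KŁ) property with parameter $\theta<1/3$. We determine how far this rate improves when the regularization parameter is adapted by the standard ratio test, with exact steps, bounded update factors and no positive lower bound.

In general it does not improve. For every odd $1/\theta\ge5$, the rate is attained on a polynomial in six variables, at a second-order stationary point that is not a minimizer. At local minimizers of functions with locally Lipschitz third derivative, the rate improves to $O(k^{-8/(3(1-4\theta))})$ for $\theta<1/4$ and is at least linear otherwise. The new exponent is sharp for every $\theta<1/4$. It is attained on a star-convex function of six variables, which is a polynomial when $1/\theta\in\{12,20,28,\dots\}$. Our examples depend on $\theta$ and on the constants of the algorithm, but not on a target accuracy, and they are slow from an open set of initializations.

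## 1 Introduction

Consider the smooth nonconvex problem
$$\min_{\mathbf x\in\mathbb R^d} f(\mathbf x).\tag{P}$$
Cubic regularization (CR) [Nesterov and Polyak, 2006] computes its step at $\mathbf x_k$ by solving
$$\mathbf s_k\in\operatorname*{argmin}_{\mathbf s}\ m_k(\mathbf s):=T_k(\mathbf s)+\frac{M_k}{6}\|\mathbf s\|^3,\qquad T_k(\mathbf s):=\nabla f(\mathbf x_k)^\top\mathbf s+\frac12\mathbf s^\top\nabla^2f(\mathbf x_k)\mathbf s.\tag{1}$$
Zhou, Wang and Liang [2018] described its asymptotic behavior for constant $M_k$ in terms of the KŁ parameter $\theta$. In the flat regime $\theta<1/3$, the function value gap is $O(k^{-2/(1-3\theta)})$ and the distance to the limit is $O(k^{-2\theta/(1-3\theta)})$.

For constant $M_k$, these bounds are attained on $f(x)=x^p$ with even $p=1/\theta\ge4$, where the step has order $|x|^{(p-1)/2}$. But this example is slow only because $M_k$ is far too large. On it, the actual decrease always exceeds the predicted one. Adaptive cubic regularization (ACR) [Cartis et al., 2011] therefore reduces $M_k$ geometrically and converges linearly, for every such $p$.

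This raises the question of whether the sublinear rates, at least on very smooth functions such as polynomials, are an artifact of fixing the parameter. We answer it by finding the worst-case rates of ACR.

### 1.1 Our Contributions

All results concern ACR with exact steps and the update rules (R1)–(R3) of Section 2.

**Exact rate at minimizers:** Suppose that the third derivative is locally Lipschitz and that the limit points are local minimizers. For $\theta<1/4$, we prove the rate $O(k^{-8/(3(1-4\theta))})$ (Theorem 1) and construct a function on $\mathbb R^6$ that attains it (Theorem 2). For instance, there is a polynomial with a unique stationary point and $\theta=1/12$ on which ACR converges as $\Theta(k^{-4})$.

**No improvement at general second-order stationary points:** For every odd $1/\theta\ge5$, we construct a polynomial on which ACR has exactly the function value and distance rates proved by Zhou, Wang and Liang for a fixed parameter (Theorem 3). Thus no amount of smoothness can replace the assumption that the limit is a minimizer.

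**A trap for the ratio test:** Both lower bounds come from a cubic polynomial on which ACR keeps resetting its parameter forever (Proposition 1). This behavior persists under small perturbations and under every choice that the update rules allow.

### 1.2 Related Work

**Cubic regularization under KŁ property:** Gao and Ng [2022] derived KŁ rates for an adaptive method with momentum. For $\theta=1/2$, quadratic convergence to non-isolated minimizers is known [Yue et al., 2019; Rebjock and Boumal, 2023]. We are not aware of earlier sharp sublinear rates for nonconvex ACR when $M_k$ may tend to zero.

**Third-order smoothness:** Nesterov [2021] bounded the third derivative of a convex function by its second and fourth derivatives. Using this, Doikov et al. [2022] obtained the rate $O(k^{-3/(1-4\theta)})$ for an adaptive regularized Newton method on uniformly convex functions of degree $1/\theta>4$. Our upper bound follows their idea of absorbing the third-order term into the Hessian. We replace convexity by a derivative bound for nonnegative functions, of the kind used by Glaeser [1963] and by Fefferman and Phong [1978]. The threshold $\theta=1/4$ also appears in Davis et al. [2024], who obtained nearly linear convergence of a gradient method under quartic growth.

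**Lower bounds:** The known worst-case examples for ACR [Cartis et al., 2010; Toint, 2024] are piecewise polynomial interpolants along which the regularization parameter is held constant. The oracle lower bounds of Carmon et al. [2020], and those of Masiha et al. [2026] for first-order methods under gradient dominance, are worst-case bounds for a given accuracy. They do not give an asymptotic rate on one fixed polynomial.

**Dynamics of Newton's method:** Our construction borrows two classical phenomena: attracting cycles of Newton's method [Smale, 1985] and slow passage near a saddle-node bifurcation [Pomeau and Manneville, 1980].

## 2 Preliminaries on KŁ Property and ACR Algorithm

**Assumption 1.** The function $f$ is twice continuously differentiable, its Hessian is locally Lipschitz, and its sublevel sets are compact.

**Definition 1 (KŁ property).** Let $f$ equal $\bar f$ on a compact set $\Omega$. It has the KŁ property at $\Omega$ with parameter $\theta\in(0,1]$ if, for some $c_0>0$,
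$$\|\nabla f(\mathbf x)\|\ge c_0\,(f(\mathbf x)-\bar f)^{1-\theta}\tag{2}$$
at all points $\mathbf x$ near $\Omega$ with $f(\mathbf x)>\bar f$.

This is the parametrization of Zhou et al. [2018]. The property with parameter $\theta$ implies the property with any smaller parameter.

Fix constants $0<\eta_1\le\eta_2<1$ and $1<\gamma\le\Gamma$. At iteration $k$, ACR computes a global solution $\mathbf s_k$ of (1) and stops if $\mathbf s_k=\mathbf 0$. Otherwise it evaluates $\Delta_k:=f(\mathbf x_k)-f(\mathbf x_k+\mathbf s_k)$. It then accepts the step ($\mathbf x_{k+1}=\mathbf x_k+\mathbf s_k$) or rejects it ($\mathbf x_{k+1}=\mathbf x_k$), subject to three rules.

- **(R1)** An accepted step satisfies $\Delta_k\ge-\eta_1m_k(\mathbf s_k)$. After a rejection, $M_{k+1}\ge\gamma M_k$.
- **(R2)** If $\Delta_k>-\eta_2T_k(\mathbf s_k)$, the step is accepted and $M_{k+1}\le M_k/\gamma$. We call such a step *very successful*.
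- **(R3)** In all cases, $\Gamma^{-1}\le M_{k+1}/M_k\le\Gamma$.

A *run* is any sequence that obeys these rules. They cover the usual ratio test with fixed increase and decrease factors, whether its denominator is $-m_k(\mathbf s_k)$ or $-T_k(\mathbf s_k)$.

Every global solution of (1) satisfies [Cartis et al., 2011, Theorem 3.1]
$$(\nabla^2f(\mathbf x_k)+\lambda_kI)\mathbf s_k=-\nabla f(\mathbf x_k),\qquad \nabla^2f(\mathbf x_k)+\lambda_kI\succeq0,\qquad\lambda_k=\tfrac12M_k\|\mathbf s_k\|.\tag{3}$$
With $b=\mathbf s_k^\top\nabla^2f(\mathbf x_k)\mathbf s_k$, it follows that
$$-T_k(\mathbf s_k)=\tfrac12b+\lambda_k\|\mathbf s_k\|^2\ge\tfrac12b_++\tfrac12\lambda_k\|\mathbf s_k\|^2.\tag{4}$$

Under Assumption 1, the values $f(\mathbf x_k)$ of an infinite run decrease to a limit $\bar f$. The iterates approach their compact set $\Omega$ of limit points, on which $f=\bar f$.

**Notation:** We write $r_k:=f(\mathbf x_k)-\bar f$ and $b_+:=\max\{b,0\}$. The symbol $\Theta$ denotes upper and lower bounds up to positive constants. Unnamed positive constants $c,C$ may change from line to line.

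## 3 Convergence Rate of ACR under KŁ Property

We start with the upper bounds.

**Theorem 1.** *Let Assumption 1 hold. Consider an infinite run of ACR, and let $f$ have the KŁ property with parameter $\theta$ at its limit set $\Omega$.*

1. *If $\theta<\frac13$, then $r_k=O\big(k^{-\frac{2}{1-3\theta}}\big)$. Otherwise $r_k=O(e^{-ck})$ for some $c>0$.*
2. *Suppose also that $f$ has a locally Lipschitz third derivative and that $\Omega$ consists of local minimizers. If $\theta<\frac14$, then $r_k=O\big(k^{-\frac{8}{3(1-4\theta)}}\big)$. Otherwise $r_k=O(e^{-ck})$ for some $c>0$.*

The gain in item 2 has a simple source. Along a direction of small curvature, a third derivative much larger than $r_k^{1/4}$ would push $f$ below its local minimum. The ratio test therefore drives $M_k$ down to the order $r_k^{1/4}$.

Table 1 compares the exponents.

**Table 1:** Exponent $e$ in the sublinear rate $r_k=O(k^{-e})$. The last two rows assume a Lipschitz third derivative.

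| Method and setting | Range | Exponent |
|---|---|---|
| CR with fixed parameter [Zhou et al., 2018] | $\theta<1/3$ | $2/(1-3\theta)$ |
| ACR, general limit points | $\theta<1/3$ | $2/(1-3\theta)$ |
| ACR, local minimizers | $\theta<1/4$ | $8/(3(1-4\theta))$ |
| Regularized Newton, uniformly convex [Doikov et al., 2022] | $\theta<1/4$ | $3/(1-4\theta)$ |

## 4 Lower Bounds on Convergence Rate of ACR

Throughout this section, the constants $\eta_1,\eta_2,\gamma,\Gamma$ are arbitrary but fixed. The examples depend on them.

### 4.1 Lower Bound at Minimizers

One might expect a finer analysis to raise $8/3$ to the value $3$ known for convex functions. Our main result rules this out.

**Theorem 2.** *For every $\theta\in(0,\frac14)$, there are a function $f\in C^4(\mathbb R^6)$ satisfying Assumption 1 and a nonempty open set $\mathcal U\subset\mathbb R^6\times(0,\infty)$ with the following properties.*

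1. *The origin is the global minimizer and the only stationary point of $f$, and $f(\mathbf 0)=0$. The function is star-convex about the origin and has the KŁ property there with parameter $\theta$.*
2. *Every run of ACR with $(\mathbf x_0,M_0)\in\mathcal U$ is infinite and satisfies*
$$f(\mathbf x_k)=\Theta\big(k^{-\frac{8}{3(1-4\theta)}}\big),\qquad\|\mathbf x_k\|=\Theta\big(k^{-\frac{8\theta}{3(1-4\theta)}}\big),\qquad\|\nabla f(\mathbf x_k)\|=\Theta\big(k^{-\frac{8(1-\theta)}{3(1-4\theta)}}\big).$$
3. *If $1/\theta\in\{12,20,28,\dots\}$, then $f$ can be taken to be a polynomial.*

The gradient rate shows that $\theta$ is the largest KŁ parameter of $f$. Any prescribed $M_0$ can be accommodated by multiplying $f$ by a constant.

### 4.2 Lower Bound at Second-order Stationary Points

The rates of Zhou et al. [2018] apply at second-order stationary points that need not be minimizers. In that generality, adaptation does not improve them.

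**Theorem 3.** *Let $1/\theta\ge5$ be an odd integer. There are a polynomial $f$ on $\mathbb R^6$ satisfying Assumption 1 and a nonempty open set $\mathcal U\subset\mathbb R^6\times(0,\infty)$ with the following properties.*

1. *The value, gradient and Hessian of $f$ vanish at the origin, which is not a local minimizer. The function has the KŁ property there with parameter $\theta$.*
2. *Every run of ACR with $(\mathbf x_0,M_0)\in\mathcal U$ is infinite and satisfies*
$$f(\mathbf x_k)=\Theta\big(k^{-\frac{2}{1-3\theta}}\big),\qquad\|\mathbf x_k\|=\Theta\big(k^{-\frac{2\theta}{1-3\theta}}\big).$$

## 5 A Trap for ACR on a Cubic Polynomial

At the scale of a single step, both examples look like a function $t+W(\mathbf y)$ with $W$ cubic. On such a function, arbitrarily long steps along $t$ would succeed. The next result shows that the motion in $\mathbf y$ can prevent ACR from ever taking them.

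**Proposition 1.** *There are a cubic polynomial $W$ on $\mathbb R^5$ with $W(\mathbf 0)=0$, a compact set $\mathcal K\subset\mathbb R^5\times(0,\infty)$ with nonempty interior, and an integer $L$ with the following property. Every run of ACR on $P(t,\mathbf y)=t+W(\mathbf y)$ with $(\mathbf y_0,M_0)\in\mathcal K$ has an index $k\le L$ such that*
$$(\mathbf y_k,M_k)\in\operatorname{int}\mathcal K,\qquad t_k\le t_0-1.$$

The variable $\mathbf y=(\mathbf z,u,w)$ has three parts.

- The *clock* $\mathbf z\in\mathbb R^3$ follows an attracting 3-cycle of Newton's method.
- The *timer* $u$ is driven by the clock and produces one spike in each long period.
- The *gate* $w$ is pushed into a region of negative curvature by each spike. Steps are then rejected until $M_k$ is back at its earlier level. The gate recovers before the next spike.

The decrease along $t$ pays for every uphill move in $\mathbf y$.

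To obtain a KŁ function, we shrink the trap as the iterates approach the origin. Write $W=W_1+W_2+W_3$ with $W_j$ homogeneous of degree $j$. Take $a\ge0$, $q>\max\{1,a\}$, $p=a+2q+1$ and $K>0$. For $\mathbf x=(x,\mathbf y)\in\mathbb R\times\mathbb R^5$, set
$$f(\mathbf x)=\frac{\tau^p}{p}+\tau^{2p}+\tau^{a+2q}W_1(\mathbf y)+\tau^{a+q}W_2(\mathbf y)+\tau^aW_3(\mathbf y)+K\|\mathbf y\|^4.\tag{5}$$
Here either $\tau=\|\mathbf x\|$, or $\tau=x$ and $a,q$ are integers.

**Proposition 2.** *For the function (5), there is a nonempty open set of pairs $(\mathbf x_0,M_0)$ from which every run of ACR is infinite and satisfies*
$$\|\mathbf x_k\|=\Theta\big(k^{-\frac1{q-1}}\big),\qquad f(\mathbf x_k)=\Theta(\|\mathbf x_k\|^p),\qquad\|\nabla f(\mathbf x_k)\|=\Theta(\|\mathbf x_k\|^{p-1}).$$
*The same holds after any sufficiently small change in the coefficients of $W_3$.*

## 6 Conclusion

We found the worst-case sublinear rates of cubic regularization with the ratio test under the KŁ property. At local minimizers of functions with Lipschitz third derivative, the exponent is exactly $8/(3(1-4\theta))$. At other second-order stationary points it can remain $2/(1-3\theta)$. Polynomials attain each exponent for infinitely many $\theta$. The lower bounds are specific to the rules (R1)–(R3) and to small open sets of initializations. We leave open whether a rule that changes $M_k$ by unbounded factors can do better in fixed dimension, and whether fewer than six variables suffice.

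---

# Supplementary Materials

Theorems 2 and 3 rely on the two propositions, so we prove them last. Symbols introduced inside a proof are local to it.

## Proof of Theorem 1

Put $\nu=0$ for item 1 and $\nu=\frac14$ for item 2. By decreasing $\theta$ if necessary, we may assume
$$\beta:=\tfrac12(1-3\theta-\nu)\ge0.$$
We may also assume that $r_k>0$ for all $k$, and we consider only large $k$. Write $\varrho_k=r_k^\nu$ and $b(\mathbf v)=\mathbf v^\top\nabla^2f(\mathbf x_k)\mathbf v$.

**Step 1: Model error.** We claim that for every $\epsilon>0$ and all $\|\mathbf v\|\le\varrho_k$,
$$|f(\mathbf x_k+\mathbf v)-f(\mathbf x_k)-T_k(\mathbf v)|\le\epsilon\,b(\mathbf v)_++C_\epsilon\varrho_k\|\mathbf v\|^3,\qquad T_k(\mathbf v)\ge-C\varrho_k^4.\tag{6}$$
For $\nu=0$, this follows from Assumption 1.

Let $\nu=\frac14$. By compactness of $\Omega$, we have $f\ge\bar f$ on a ball of fixed radius $\delta$ around $\mathbf x_k$. Let $\alpha t+\frac12ht^2+\chi t^3$ be the cubic Taylor polynomial of $f-f(\mathbf x_k)$ along a unit direction. Evaluating at $\pm t$ gives
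$$|\alpha t+\chi t^3|\le E(t):=r_k+\tfrac12h_+t^2+Ct^4,\qquad0<t\le\delta.$$
Using this at $t$ and $t/2$ eliminates $\alpha$ and yields $|\chi|t^3\le4E(t)$. Take $t=\max\{\varrho_k,c\sqrt{h_+}\}$, where the fixed constant $c$ ensures $t\le\delta$. Then $|\chi|\le C(\varrho_k+\sqrt{h_+})$.

For $\|\mathbf v\|\le\varrho_k$, the model error is therefore at most $C\varrho_k\|\mathbf v\|^3+C\sqrt{b(\mathbf v)_+}\,\|\mathbf v\|^2$. Young's inequality gives the first bound in (6).

With $\epsilon=\frac14$ and $f\ge\bar f$, that bound implies $T_k(\mathbf v)\ge-C\varrho_k^4-\frac14b(\mathbf v)_+$. This is the second bound if $b(\mathbf v)\le0$. Otherwise, apply it to $\mathbf v/2$ and use
$$T_k(\mathbf v)=2T_k(\mathbf v/2)+\tfrac14b(\mathbf v).\tag{7}$$

**Step 2: If $M_k\ge K\varrho_k$ for a large constant $K$, the step is very successful.** By (3), for $0<t\le1$,
$$m_k(t\mathbf s_k)=-\big(t-\tfrac{t^2}2\big)\big(b(\mathbf s_k)+\lambda_k\|\mathbf s_k\|^2\big)-\big(\tfrac{t^2}2-\tfrac{t^3}3\big)\lambda_k\|\mathbf s_k\|^2<0.$$
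By (6), $m_k>0$ on the sphere of radius $\varrho_k$ when $K$ is large. Hence $\|\mathbf s_k\|<\varrho_k$. Take $\epsilon=(1-\eta_2)/4$ and $K\ge2C_\epsilon/\epsilon$. Then (4) and (6) give
$$\Delta_k\ge-(1-2\epsilon)T_k(\mathbf s_k)>-\eta_2T_k(\mathbf s_k).$$

**Step 3: If $M_k\le K'\varrho_k$ for a constant $K'$, an accepted step gives $r_{k+1}\le r_k-cr_k^{1+\beta}$.** Let $\ell=\sigma r_k^{(1-\theta-\nu)/2}$ with a small constant $\sigma$. Then $\ell\le\varrho_k$ and $\ell r_k^{1-\theta}=\sigma r_k^{1+\beta}$.

Follow the unit-speed steepest descent curve from $\mathbf x_k$ for length $\ell$, or until the gap halves. By (2), this gives a vector $\mathbf v$ with $\|\mathbf v\|\le\ell$ and
$$f(\mathbf x_k+\mathbf v)\le f(\mathbf x_k)-D,\qquad D:=c_0\ell\,(r_k/2)^{1-\theta},$$
provided that $\sigma$ is so small that $D\le r_k/2$.

By (6), $T_k(\mathbf v)\le-D+\frac14b(\mathbf v)_++C\varrho_k\ell^3$. Compare $\mathbf s_k$ with $\mathbf v$ if $b(\mathbf v)\le0$, and with $\mathbf v/2$ otherwise. Using (7), we obtain
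$$m_k(\mathbf s_k)\le-\tfrac12D+(C+K')\varrho_k\ell^3.$$
Since $\varrho_k\ell^2=\sigma^2r_k^{1-\theta}$, the right side is at most $-D/4$ for small $\sigma$. Rule (R1) gives the claim.

**Step 4: Counting iterations.** If $\nu=0$, Step 2 and (R3) show that $M_k$ is bounded, and we put $R_k=r_k$.

If $\nu=\frac14$, put
$$R_k=\max\big\{r_k,\ (M_k/(\gamma\Gamma K))^4\big\}.$$
By Step 2 and (R3), $(M_{k+1}/(\gamma\Gamma K))^4\le\gamma^{-4}R_k$. Thus $R_k$ is nonincreasing and $M_k$ is again bounded. Moreover, either $r_k\le R_k/2$, or Step 3 applies with $K'=2\gamma\Gamma K$.

For both values of $\nu$, every accepted step therefore satisfies
$$R_{k+1}\le R_k-cR_k^{1+\beta}.$$
If $\beta>0$, such a step increases $R_k^{-\beta}$ by at least $c\beta$. If $\beta=0$, it reduces $R_k$ by a fixed factor.

After $S$ acceptances and $S'$ rejections, $M_k\ge M_0\gamma^{S'}\Gamma^{-S}$. Since $M_k$ is bounded, $S\ge ck-C$. Hence $r_k=O(k^{-1/\beta})$ if $\beta>0$, and $r_k=O(e^{-ck})$ if $\beta=0$. Substituting the two values of $\nu$ proves the theorem. ∎

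## Proof of Proposition 1

We first construct the clock and the timer.

**Lemma 1 (clock).** *There are a cubic polynomial $Q$ on $\mathbb R^3$ and non-collinear points $\mathbf z^0,\mathbf z^1,\mathbf z^2$, indexed modulo 3, with $\nabla^2Q(\mathbf z^i)\succ0$ and the following property. The Newton map $\mathcal N(\mathbf z)=\mathbf z-\nabla^2Q(\mathbf z)^{-1}\nabla Q(\mathbf z)$ satisfies*
$$\|\mathcal N(\mathbf z)-\mathbf z^{i+1}\|_{i+1}\le\tfrac12\|\mathbf z-\mathbf z^i\|_i$$
*near $\mathbf z^i$, for suitable norms $\|\cdot\|_i$.*

*Proof.* Write $\mathbf z=(\zeta,v)\in\mathbb C\times\mathbb R$. Let $\omega=e^{2\pi\mathrm i/3}$ and $\alpha=(2+3\omega)/7$. For $c_0,c_1,c_2>0$ to be chosen, let $C(\zeta)$ be the real affine function with $C(\omega^k)=C_k:=2+\frac92c_k$. Define
$$Q=\tfrac12|\zeta|^2+\tfrac13\operatorname{Re}(\bar\alpha\zeta^3)+\tfrac12v(|\zeta|^2+2)+\tfrac12C(\zeta)v^2,\qquad\mathbf z^k=(\omega^k,0).$$

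At $\mathbf z^k$, the $\zeta$-block of the Hessian is $e\mapsto e+2\alpha\bar\zeta\bar e$. It is positive definite because $|2\alpha|^2=\frac47$. Its Schur complement is $C_k-\frac73\operatorname{Re}(1-2\alpha)=C_k-2>0$. Thus $\nabla^2Q(\mathbf z^k)\succ0$.

The Newton equations for $(\zeta^+,v^+)=\mathcal N(\zeta,v)$ are
$$\zeta^++\alpha\bar\zeta(2\bar\zeta^+-\bar\zeta)+v^+\zeta+v(\zeta^+-\zeta)+(vv^+-\tfrac12v^2)\nabla C=0,$$
$$1+\operatorname{Re}(\bar\zeta\zeta^+)-\tfrac12|\zeta|^2+C(\zeta)v^++(C(\zeta^+)-C(\zeta))v=0.$$
Since $\alpha(2\omega^2-1)=-\omega$, they give $\mathcal N(\mathbf z^k)=\mathbf z^{k+1}$.

Linearize along this cycle, writing $\zeta_k=\omega^k(1+\phi_k+\mathrm i\sqrt3\,\chi_k)$. With $S$ denoting the forward shift of a sequence, we get
$$(S+6)\phi-(33S+30)\chi+(14S-21)v=0,\qquad(3S-10)\phi-(15S+6)\chi+7v=0,$$
$$C_kv_{k+1}+(C_{k+1}-C_k)v_k=\tfrac12\big[(S+3)\phi+3(S-1)\chi\big]_k.$$
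Substitute
$$2\phi=(5S^2-11S-8)\xi,\qquad2\chi=(S^2-5S+4)\xi,\qquad v=(S^2-4S-4)\xi.$$
This is an invertible change of state, since its coefficient matrix has determinant 84. The first two equations then hold identically. The third becomes
$$\xi_{k+3}=A_k\xi_{k+2}+B_k\xi_{k+1}+E_k\xi_k,$$
$$A_k=\frac{5c_k-c_{k+1}+1}{c_k},\qquad B_k=\frac{4c_{k+1}+1}{c_k},\qquad E_k=\frac{4c_{k+1}-4c_k-2}{c_k}.$$

Take $c_1=c_0+\frac12$, so that $E_0=0$. The map over one period then ignores $\xi_0$. Its eigenvalues are zero and those of $J:(\xi_1,\xi_2)\mapsto(\xi_4,\xi_5)$. We have
$$\operatorname{tr}J=A_0A_1A_2+A_0B_2+A_1B_0+A_2B_1+E_1+E_2,$$
$$\det J=A_1B_0E_2+A_0B_2E_1+E_1E_2-B_0B_1B_2.$$
Clearing denominators gives
$$4c_0c_1c_2\operatorname{tr}J=-22c_2^2+(448c_0^2+444c_0+75)c_2+66c_0^2+73c_0+8,$$
$$c_0c_1c_2\det J=12c_2^2-(64c_0^2+152c_0+46)c_2-(36c_0^2+50c_0+26).$$

For $c_0\ge0$, each right side has exactly one positive root in $c_2$, and that root is continuous in $c_0$.

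- At $(c_0,c_2)=(0,4)$, the right sides equal $-44$ and $-18$. So the first root is below 4 and the second is above 4.
- At $(c_0,c_2)=(1,30)$, they equal $9357$ and $2828$. So the first root is above 30 and the second is below 30.

The roots therefore coincide for some $c_0\in(0,1)$. For this choice, the product of the Jacobians $J_i=D\mathcal N(\mathbf z^i)$ over a period is nilpotent.

The finite sums $\|\mathbf e\|_i=\sum_{j\ge0}4^j\|J_{i+j-1}\cdots J_i\mathbf e\|$ are norms with $\|J_i\mathbf e\|_{i+1}\le\frac14\|\mathbf e\|_i$. The lemma follows. ∎

Let $h_D(u)=\frac12(u+D/u)$, which is the Newton map of $u^3/3-Du$.

**Lemma 2 (timer).** *There is an absolute constant $K_0$ such that the following holds for every $U_0$ and all large $n$, with $N=2^n$ and implied constants independent of $n$. There are $\sigma\in(0,1)$, a multiple $\ell=3n+O(1)$ of three, and positive numbers $u^0,\dots,u^\ell$ with*
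$$u^0=u^\ell=:U\ge U_0,\qquad u^i=h_{D_i}(u^{i-1}),\qquad(D_1,D_2,\dots)=(1,-1,\sigma,1,-1,\sigma,\dots),$$
*that have these properties.*

1. *$u^i=\Theta(1)$, uniformly in $i$.*
2. *$u^1\le U/2+1$. Also $u^i\le U/4$ for $2\le i<\ell$, and $u^i\le K_0$ for $\ell-3n\le i<\ell$.*
3. *Let $I\le\ell$. Suppose that $|u_0-U|\le N^{-1/3}$ and that $u_i=h_{D_i}(u_{i-1})+O(N^{-1/2})$ for $1\le i\le I$. Then $u_I-u^I=O(N^{-1/3})$. If $I=\ell$, this error is $o(N^{-1/3})$.*

*Proof.* Define
$$G(u)=h_{-1}(h_1(u))=\frac{(u^2-1)^2}{4u(u^2+1)},\qquad F_\sigma=h_\sigma\circ G,\qquad\psi(u)=G(u)(2u-G(u)).$$
The function $G$ decreases from $\infty$ to $0$ on $(0,1)$ and increases from $0$ to $\infty$ on $(1,\infty)$. We also have
$$F_\sigma\ge\sqrt\sigma,\qquad F_\sigma(u)-u=\frac{\sigma-\psi(u)}{2G(u)}.$$

On $(0,1)$, the function $\psi$ tends to $-\infty$ at $0$, and it tends to $0$ through positive values at $1$. It therefore has a maximum $\sigma_*>0$. Each maximizer $u_*$ satisfies
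$$F_{\sigma_*}(u_*)=u_*,\qquad F_{\sigma_*}'(u_*)=1,\qquad\sqrt{\sigma_*}\le u_*<1.$$

Let $\sigma\ge\sigma_*$ be close to $\sigma_*$. Then $F_\sigma(u)\ge u$ on $(0,1)$. In particular, the point of $(0,1)$ where $G=\sqrt\sigma$ is at most $\sqrt\sigma$. It follows that $F_\sigma$ increases to $\infty$ on $[\sqrt\sigma,1)$.

Let $c>1$ solve $G(c)=\sqrt\sigma$. Then $F_\sigma(c)=\sqrt\sigma$ and $F_\sigma'(c)=0$. On $[c,\infty)$, the map $F_\sigma$ increases to $\infty$, and
$$h_1(u)\le u,\qquad F_\sigma(u)\le G(u)\le u/4.\tag{8}$$
Fix a large integer $j$. Let $U\ge4^j$ be the $j$-th preimage of $c$ under $F_\sigma$ in $[c,\infty)$, and let $e\in(\sqrt\sigma,1)$ solve $F_\sigma(e)=U$. The numbers $c,U,e$ are continuous in $\sigma$.

*Closing the orbit.* Put $\tilde F_\sigma(u)=F_\sigma(\min\{u,e\})$, and consider the continuous function $\sigma\mapsto\tilde F_\sigma^n(\sqrt\sigma)-e$.

It is negative at $\sigma_*$, because $[\sqrt{\sigma_*},u_*]$ is invariant and $u_*<e$. For fixed $\sigma>\sigma_*$, it is positive for all large $n$, because $F_\sigma(u)-u$ has a positive lower bound on $[\sqrt\sigma,e]$. Hence it has zeros $\sigma_n\to\sigma_*$.

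At such a zero, all earlier iterates are below $e$, since otherwise the $n$-th iterate would equal $U$. Thus $F_{\sigma_n}$ has the periodic orbit
$$U\to\dots\to c\to\sqrt{\sigma_n}\to\dots\to e\to U$$
of length $j+n+2$. Listing the intermediate values as well gives the numbers $u^i$, with $\ell=3(j+n+2)$.

Item 1 holds because $j$ is fixed and $e$ stays away from $1$. The values with $3j\le i<\ell$ are at most $\max\{c,h_1(\sqrt{\sigma_n})\}$, which is bounded by an absolute constant $K_0$. Together with (8), this proves item 2 once $4^j\ge\max\{U_0,4K_0\}$.

*Stability.* Fix $\epsilon>0$. For large $n$, the points of $[\sqrt{\sigma_n},e]$ where $|F_{\sigma_n}'|>1+\epsilon$ stay away from the maximizers of $\psi$. At these points, $F_{\sigma_n}(u)-u$ has a positive lower bound independent of $n$. The increasing part of the orbit therefore visits them only $O_\epsilon(1)$ times. Since $\epsilon$ is arbitrary,
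$$\prod_{0\le i<\ell/3}\max\{1,|F_{\sigma_n}'(u^{3i})|\}=e^{o(n)}=N^{o(1)}.\tag{9}$$
As long as they are small, the errors $\delta_i=|u_{3i}-u^{3i}|$ satisfy
$$\delta_{i+1}\le|F_{\sigma_n}'(u^{3i})|\,\delta_i+O(\delta_i^2+N^{-1/2}).$$
Thus $\delta_i=O(N^{-1/3})$ for $i\le j$. Since $u^{3j}=c$ is a critical point, $\delta_{j+1}=O(N^{-1/2})$. By induction and (9), all later errors are at most $N^{-1/2+o(1)}$. The intermediate steps change these bounds only by constant factors. This proves item 3. ∎

**Construction of the trap.** Put $\epsilon=1/(10\Gamma)$. Apply Lemma 2 with a large $U_0$, to be fixed in Step 3, and set $\kappa=(32+8\epsilon)/U\le\frac12$. Below, $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ and are uniform over runs and iterations.

Let $(B_1,B_2,\dots)=(32,12,16,32,12,16,\dots)$. Since the points $\mathbf z^i$ are not collinear, there are affine functions $D,B$ with bounded coefficients such that $D(\mathbf z^i)=D_i$ and $B(\mathbf z^i)=B_i$. Define
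$$P=N^3t+N^4Q(\mathbf z)+N^3\Big(\frac{u^3}3-D(\mathbf z)u\Big)+\frac{w^3}3-\big(B(\mathbf z)-\kappa u\big)w.$$
Dividing $P$ and $M$ by $N^3$ and dropping the constant term does not change the runs. So it suffices to treat this $P$.

By Lemma 2, the numbers $\beta^i:=B_i-\kappa u^i$ satisfy
$$\beta^1\ge15,\qquad3\le\beta^i\le32\quad(2\le i<\ell),\qquad\beta^\ell=-16-8\epsilon.\tag{10}$$
Write $\mu=\sqrt{MN^3/2}$, and let $\mathcal K$ be the set given by
$$\|\mathbf z-\mathbf z^0\|_0\le N^{-1/2},\qquad|u-U|\le N^{-1/3},\qquad-2\epsilon\le w\le-\epsilon/2,\qquad\Gamma^{-\ell}\le\mu\le\epsilon.$$
We show that a run from $\mathcal K$ is in $\operatorname{int}\mathcal K$ after $\ell$ accepted steps. Let $(\mathbf z_i,u_i,w_i)$ denote the point after $i$ accepted steps. Inductively, we verify that after $i<\ell$ accepted steps,
$$\|\mathbf z-\mathbf z^i\|_i\le N^{-1/2},\qquad u-u^i=O(N^{-1/3}),\qquad-2\epsilon\le w\le O(N^2),\qquad\mu\le\tfrac12.\tag{11}$$

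**Step 1: One trial step from a state satisfying (11).** Denote the step by $\mathbf s=(s_t,\mathbf s_z,s_u,s_w)$, and mark the trial point with $+$. Equation (3) gives $s_t=-N^3/\lambda$ and
$$\begin{aligned}(\nabla^2Q(\mathbf z)+\lambda N^{-4}I)\mathbf s_z&=-\nabla Q(\mathbf z)+N^{-1}u^+\nabla D+N^{-4}w^+\nabla B,\\(2u+\lambda N^{-3})s_u&=D(\mathbf z^+)-u^2-\kappa N^{-3}w^+,\end{aligned}\tag{12}$$
$$(2w+\lambda)s_w=\beta-w^2,\qquad\beta:=B(\mathbf z^+)-\kappa u^+.\tag{13}$$
Since $\lambda=\mu^2N^{-3}\|\mathbf s\|\ge\mu^2/\lambda$, we have $\lambda\ge\mu$.

For given $\lambda$ and $s_w$, (12) is a linear system in $(\mathbf s_z,s_u)$. It is block triangular up to a term $O(N^{-1})$, and its inverse is bounded uniformly in $\lambda\ge0$. Therefore
$$\|\mathbf s_z\|+|s_u|+|\beta|=O(1+N^{-3}|s_w|).\tag{14}$$
We record five consequences.

**(a)** If $2w+\lambda\ge\epsilon$, then (13) and (14) give $s_w=O(1+|w|)$.

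**(b)** If $s_w=O(N^2)$, then $\|\mathbf s\|\le N^3/\lambda+O(N^2)$, and so $\lambda\le\mu+O(N^{-1})$.

**(c)** We always have $\lambda\le1$. Otherwise (a) and (b) would apply and contradict $\mu\le\frac12$.

**(d)** If $s_w=O(N^2)$, then (12) and Lemma 1 give
$$\mathbf z^+=\mathcal N(\mathbf z)+O(N^{-1}),\qquad u^+=h_{D_{i+1}}(u)+O(N^{-1/2}),\qquad\beta=\beta^{i+1}+o(1).$$
By Lemmas 1 and 2, accepted steps of this kind preserve the first two conditions in (11).

**(e)** If $s_w=O(N^2)$ and $s_w\le O(1)$, the step is very successful. Indeed, the cubic Taylor remainder of $P$ is at most $s_w^3/3+O(N^4)\le O(N^4)$, while (4) and (c) give $-T(\mathbf s)\ge N^6/2$.

**Step 2: The first accepted step.** Until this step is taken, $-2\epsilon\le w\le-\epsilon/2$. If $\mu\ge5\epsilon$, then (a) and (e) show that the step is very successful. Thus a rejection requires $\mu<5\epsilon$. By (R1) and (R3), there are only $O(\ell)$ rejections. Also $\mu\le5\epsilon\Gamma=\frac12$ throughout, including just after the acceptance.

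Consider the accepted step. The matrix $\nabla^2P+\lambda I$ is positive semidefinite, so $\lambda\ge-2w\ge\epsilon$. Its $(\mathbf z,u)$-block is invertible by Step 1, and hence positive definite. Eliminating that block gives
$$\Sigma\,s_w=\tilde\beta-w^2.$$
Here the Schur complement $\Sigma$ satisfies $0\le\Sigma\le2w+\lambda\le1$, and $\tilde\beta$ is the value of $\beta$ obtained from (12) with $s_w=0$. As in (d), $\tilde\beta=\beta^1+o(1)$. By (10), $s_w\ge13$, so $w_1\ge1$.

An accepted step does not increase $P$. Using (14), we get
$$0\ge P^+-P\ge-N^6/\epsilon+\tfrac14s_w^3-O(N^4).$$
Thus $s_w=O(N^2)$, and (11) holds for $i=1$. By (b), this step was computed with
$$\mu\ge\epsilon/2.\tag{15}$$

**Step 3: The remaining steps.** Suppose that (11) holds and $w\ge1$. Then (a), (b) and (d) apply. Since $\beta\le33$, (13) gives $s_w\le17$. By (e), the step is very successful, so $\mu$ shrinks by a factor of at least $\sqrt\gamma$.

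Before the last step, (10) also gives $\beta\ge1$. Therefore
$$1\le w^+=\frac{w^2+\lambda w+\beta}{2w+\lambda}\le\frac w2+17.$$
This completes the induction for (11). Since $w_1=O(4^n)$, it also gives $w_i\in[1,35]$ for $2n+O(1)\le i<\ell$.

In this range of $i$, we have $\lambda=o(1)$ by (b), and $u^i\le K_0$ by Lemma 2. Hence
$$|w_i-h_{B_i}(w_{i-1})|\le\kappa K_0+o(1).$$
The maps $h_{32},h_{12},h_{16}$ send $[1,35]$ into itself. They contract the metric $|\log w-\log w'|$ there by an absolute factor, because
$$\frac{d\log h_B(w)}{d\log w}=\frac{w^2-B}{w^2+B}.$$
Applied in turn, they have the cycle $4\to6\to4\to4$. The range contains $n-O(1)$ steps, so
$$|w_{\ell-1}-4|\le K_1\kappa+o(1)$$
for an absolute constant $K_1$. We fix $U_0$ so large that $9K_1\kappa\le\epsilon/4$.

By (10), the last step gives $w_\ell=h_{-16-8\epsilon}(w_{\ell-1})+o(1)$. This map sends $4$ to $-\epsilon$ and is 9-Lipschitz on $[1,\infty)$. Thus
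$$|w_\ell+\epsilon|\le\epsilon/4+o(1).$$

**Step 4: Return to $\mathcal K$.** By (d) and the two lemmas,
$$\|\mathbf z_\ell-\mathbf z^0\|_0\le\tfrac12N^{-1/2}+O(N^{-1}),\qquad u_\ell-U=o(N^{-1/3}).$$
By (15), (R3) and Step 3, the final value of $\mu$ satisfies
$$\tfrac\epsilon2\,\Gamma^{-\ell/2}\le\mu\le\tfrac12\gamma^{-(\ell-1)/2}.$$
For a sufficiently large fixed $n$, all the inequalities defining $\mathcal K$ therefore hold strictly. The return takes $O(\ell)$ iterations, and every accepted step has $s_t=-N^3/\lambda\le-1$. ∎

## Proof of Proposition 2

**Step 1: The trap is robust.** Let $P=t+W(\mathbf y)$, and let $\mathcal B_R$ be the closed ball of radius $R$. We claim that there are $R,\delta>0$ and a compact set $\mathcal K'\subset\operatorname{int}\mathcal K$ with the following property.

If $\|\tilde P-P\|_{C^2(\mathcal B_R)}\le\delta$, then every run on $\tilde P$ with $t_0=0$ and $(\mathbf y_0,M_0)\in\mathcal K$ stays in $\mathcal B_R$ for $L$ iterations. Moreover, it has an index $k\le L$ with
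$$(\mathbf y_k,M_k)\in\mathcal K',\qquad t_k\le-\tfrac12.$$

During these iterations, (R3) keeps $M_k$ in a fixed compact subset of $(0,\infty)$. The inequality $m_k(\mathbf s_k)\le0$ bounds $\|\mathbf s_k\|$ in terms of $M_k$ and the derivatives at the current point. By induction on $k\le L$, there is thus an $R$ such that all iterates and trial points lie in $\mathcal B_R$ whenever $\delta\le\frac12$. The run does not stop, because $\partial_t\tilde P\ge\frac12$ there.

Suppose that the claim fails for every $j$, with $\delta=1/j$ and with $\mathcal K'$ the set of points at distance at least $1/j$ from the complement of $\mathcal K$. Choose a failing run for each $j$. Along a subsequence, their first $L$ iterations have the same pattern of acceptances, and their iterates, steps and parameters converge.

Global optimality in (1) and the rules (R1) and (R3) pass to the limit. So does (R2), because its hypothesis is a strict inequality. The limit is therefore a run on $P$. By Proposition 1, it enters $\operatorname{int}\mathcal K$ with $t_k\le-1$. This contradicts the failure for large $j$.

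The claim remains true, with $\delta/2$ in place of $\delta$, after a small change in $W_3$.

**Step 2: Rescaling.** For $X>0$, let
$$f_X(t,\mathbf y)=X^{-(a+3q)}\big[f(X+X^qt,X^q\mathbf y)-f(X,\mathbf 0)\big].$$
Runs on $f$ with parameter $M$ correspond to runs on $f_X$ with parameter $X^{-a}M$.

For both choices of $\tau$, we have $\tau/X=1+X^{q-1}t+O(X^{2q-2})$ in $C^2(\mathcal B_R)$. After rescaling, the terms of (5) behave as follows.

- The first term becomes $t+O(X^{q-1})$.
- The second term becomes $O(X^p)$.
- The three mixed terms become $W(\mathbf y)+O(X^{q-1})$.
- The last term becomes $O(X^{q-a})$.

Hence $f_X\to P$ in $C^2(\mathcal B_R)$ as $X\to0$.

For a small $X_0>0$, define the nonempty open set
$$\mathcal U=\{(x,\mathbf y,M):\ 0<x<X_0,\ (x^{-q}\mathbf y,\,x^{-a}M)\in\operatorname{int}\mathcal K\}.$$
Start from a state in $\mathcal U$ with $x=X$. By Step 1, within $L$ iterations the run reaches a state $(X',\mathbf y',M')$ with
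$$\tfrac12X^q\le X-X'\le RX^q,\qquad(X^{-q}\mathbf y',X^{-a}M')\in\mathcal K'.$$
For small $X_0$, the ratio $X'/X$ is uniformly close to 1. The new state is therefore in $\mathcal U$, and the argument repeats forever.

Each return takes between 1 and $L$ iterations and increases $X^{1-q}$ by $\Theta(1)$. So $X=\Theta(k^{-1/(q-1)})$ at iteration $k$. Between returns, the rescaled iterates lie in $\mathcal B_R$. Since $q>1$ and $a+3q=p+q-1$, this gives
$$\|\mathbf x_k\|=X(1+o(1)),\qquad f(\mathbf x_k)=\frac{X^p}p(1+o(1)),\qquad\|\nabla f(\mathbf x_k)\|=X^{p-1}\|\nabla f_X\|=\Theta(X^{p-1}).\qquad∎$$

## Proof of Theorem 2

In (5), take $a=1/(4\theta)>1$ and $q=(3a-1)/2>a$. Then $p=4a=1/\theta$ and
$$\frac p{q-1}=\frac{8a}{3(a-1)}=\frac8{3(1-4\theta)}.$$
Proposition 2 gives item 2, for any $K>0$.

If $a$ is an odd integer, then $q$ is an integer and $p$ is even. In that case we take $\tau=x$, which gives item 3. Otherwise we take $\tau=\|\mathbf x\|$. Then each of the first five terms of (5) is smooth away from the origin and positively homogeneous of degree greater than 4. Hence $f\in C^4$.

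It remains to prove item 1. Apply Young's inequality to each mixed term, putting $\|\mathbf y\|^4$ on one side. The resulting powers of $|\tau|$ are $\frac43(4a-1)$, $5a-1$ and $4a$, all of which lie in $[p,2p]$. Thus, for every $\delta>0$, the absolute values of the mixed terms sum to at most
$$\delta(\tau^p+\tau^{2p})+C_\delta\|\mathbf y\|^4.$$
By Euler's identity, $\mathbf x^\top\nabla f-f$ is obtained from (5) by multiplying each term by its degree minus one. Choosing $\delta$ small and then $K$ large gives
$$\mathbf x^\top\nabla f(\mathbf x)\ge f(\mathbf x)\ge c\,(\tau^p+\tau^{2p}+\|\mathbf y\|^4).$$
So $f$ has compact sublevel sets, and the origin is its global minimizer and its only stationary point. Also $f(t\mathbf x)/t$ is nondecreasing in $t>0$, which gives star-convexity.

Near the origin, $\|\mathbf x\|\le Cf(\mathbf x)^{1/p}$ because $p>4$. Therefore
$$\|\nabla f(\mathbf x)\|\ge\frac{f(\mathbf x)}{\|\mathbf x\|}\ge cf(\mathbf x)^{1-\theta}.\qquad∎$$

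## Proof of Theorem 3

In (5), take $p=1/\theta$, $a=0$, $q=(p-1)/2\ge2$, $\tau=x$ and $K=1$. Cubic forms with nonzero discriminant are dense, and their only critical point is the origin. After a small change of $W_3$, we may therefore assume that $\|\nabla W_3(\mathbf y)\|\ge c\|\mathbf y\|^2$. Proposition 2 gives item 2, because
$$\frac p{q-1}=\frac2{1-3\theta}.$$

By Young's inequality, $x^{2p}+\|\mathbf y\|^4$ dominates all other terms at infinity, so Assumption 1 holds. Every term of $f$ has degree at least three, so the value, gradient and Hessian vanish at the origin. The origin is not a local minimizer, since $f(x,\mathbf 0)<0$ for small $x<0$.

To verify the KŁ property, let $\rho=\max\{|x|,\|\mathbf y\|^{3/p}\}$ be small. Since $3q>p$, we have $|f|\le C\rho^p$. Fix a large constant $A$.

**Case 1: $\|\mathbf y\|\ge A|x|^q$.** The term $\nabla W_3$ dominates $\nabla_{\mathbf y}f$. Hence
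$$\|\nabla f\|\ge c\|\mathbf y\|^2\ge c\rho^{p-1}.$$

**Case 2: $\|\mathbf y\|\le A|x|^q$.** Here $\rho=|x|$ and $\partial_xf=x^{p-1}+O(|x|^{3q-1})$. Since $3q-1>p-1$, we again have $\|\nabla f\|\ge c\rho^{p-1}$.

In both cases $\|\nabla f\|\ge c|f|^{1-1/p}$, which is (2) with $\theta=1/p$. ∎
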